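# Near-Optimal Dynamic Accuracy for Cubic Regularisation in High Dimension when Accurate Gradients are Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic accuracy rules are meant to reduce the total cost of derivative evaluations. We determine how far this cost can be reduced when a gradient with error $\tau$ has price $c_1(\tau)$, a Hessian with error $\delta$ has price $c_2(\delta)$, and the errors are adversarial. We assume an $L$-Lipschitz Hessian, nonincreasing prices of polynomial growth, and $c_2(\sqrt{L\tau})\le c_1(\tau)$.

We give an online randomised rule that supplies gradients at any sequence of points and tolerances. On every sequence, its cost is within a polylogarithmic factor of an explicit packing functional. In high dimension, this functional is also a lower bound on the worst-case cost of strategies that know the sequence in advance and must be more accurate by an absolute constant factor. For sampling prices, no deterministic rule achieves this.

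Combined with cubic regularisation, the rule reaches an $\epsilon$-approximate stationary point at a cost which, for small $\epsilon$ and up to logarithms, is optimal among all randomised methods in high dimension. For prices $\tau^{-a}$ and $\delta^{-b}$ with $0\le b<2a$, we compute the optimal exponent. It is always below the usual $a+3/2$.

**Keywords:** cubic regularisation; dynamic accuracy; inexact derivatives; competitive analysis; lower complexity bounds.

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is bounded below, possibly nonconvex, and has a Lipschitz continuous Hessian. Cubic regularisation finds a point with $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations [5, 11], which is optimal in high dimension [4].

Derivatives often come from subsampling, a discretisation or an inner solver, so the user chooses their accuracy and pays for it. Bellavia and Gurioli [2], building on [3, 6], showed that the iteration bound survives in expectation when the tolerances are adjusted dynamically and met with probability above $2/3$. They assume neither unbiased estimates nor bounded variance. Their aim is a saving in total cost, which they observe numerically. This leaves open how large the saving can be and which rule attains it.

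We answer both questions, up to logarithms and in high dimension, when gradients are the more expensive derivative in the sense of Assumption 2.2. An accurate gradient need not be bought at every iterate, because it can be carried from an earlier point by integrating Hessians. Only a few of these Hessians need to be accurate if they are selected at random. The oracle must then commit to its coarse errors before it knows which of them will be checked.

Section 2 presents the oracle and the algorithms. Section 3 bounds their cost, and Section 4 proves matching lower bounds. Section 5 treats power prices, probabilistic accuracy and finite sums. Section 6 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $u_+=\max\{u,0\}$. For a finite set $X$, $P(X,\ell)$ is the largest number of its points with mutual distances at least $\ell$. The letters $C,c$ denote positive constants that depend at most on the exponent $\nu$ of Assumption 2.2.

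### 1.1 Related works

Dynamic and probabilistic accuracy conditions for cubic regularisation are studied in [2, 3, 6, 15]. These methods buy a new gradient at each iterate. With sampling prices $t^{-2}$ and tolerances of order $\epsilon$ and $\sqrt\epsilon$, this gives a total cost of order $\epsilon^{-7/2}$, as in [17]. The rule in [2] asks for tolerances of order $\epsilon^2$ and $\epsilon$ near termination.

The closest result is that of Arjevani et al. [1]. They update gradients with Hessian-vector products, an idea that we adopt, and obtain the optimal rate $\epsilon^{-3}$ for unbiased estimates of bounded variance. Our errors are adversarial and our prices are general. Estimates with a fixed bias are treated in [16]. Lower bounds for exact oracles with few Hessians appear in [20], and sharp bounds for finite sums with smooth components in [21]. Priced accuracy in convex minimisation is studied in [13, 18].

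Several of our tools are known. Telescoping over accuracy levels is multilevel Monte Carlo [8], which is applied to biased gradients in [9]. The stratified quadrature is classical [12], and nested nets are standard in proximity search [10]. Packing numbers describe instance-dependent costs in certified global optimisation [7]. Our hard functions use chains and random rotations [4, 19], with flat gates and bounded nonnegative forcing terms as in [22].

### 1.2 Contributions

The following results assume an $L$-Lipschitz Hessian and Assumption 2.2. The lower bounds allow free exact function values and require a dimension that is large relative to the number of calls.

- We give an online rule whose cost on **every** sequence of requests is at most a polylogarithmic factor times a packing functional $\mathcal E$ (Theorem 3.3). A strategy that knows the sequence in advance, and must be more accurate by an absolute constant factor, pays at least $\mathcal E/10$ in the worst case (Theorem 4.2).
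- For sampling prices, deterministic strategies can be polynomially more expensive (Proposition 4.3).
- For an initial gap $\Delta\ge C\epsilon^{3/2}/\sqrt L$, the optimal cost of finding an $\epsilon$-approximate stationary point is, up to logarithms,
$$c_1(\epsilon)\Big(1+\frac{\Delta}{\epsilon R(\epsilon)}\Big).$$
Here $R(\epsilon)$ is the distance over which carrying a gradient costs as much as buying one (Theorems 3.5 and 4.5).

## 2. A cubic regularisation algorithm with randomised dynamic accuracy

### 2.1 Main assumptions on the oracle and its prices

**Assumption 2.1.** The function $f$ is twice continuously differentiable and $\nabla^2f$ is $L$-Lipschitz. When $f$ is to be minimised from $x_0$, we also assume $f(x_0)-\inf f\le\Delta$.

A *gradient call* $(x,\tau)$ returns a vector within $\tau$ of $\nabla f(x)$ and costs $c_1(\tau)$. A *Hessian call* $(x,\delta)$ returns a symmetric matrix within $\delta$ of $\nabla^2f(x)$ and costs $c_2(\delta)$. An oracle that respects these tolerances is *admissible*. Its answers may depend on $f$ and on the entire past. The random draws of a method are independent of the past. Only calls are charged.

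**Assumption 2.2.** There are $\nu\ge0$ and $\tau_0>0$ such that:

(i) $c_1,c_2$ are positive and nonincreasing, and $c_j(t/\theta)\le\theta^\nu c_j(t)$ for all $t>0$ and $\theta\ge1$;

(ii) $c_2(\sqrt{L\tau})\le c_1(\tau)$ for $0<\tau\le\tau_0$.

Part (ii) compares the two tolerances that a cubic model needs. It agrees with the observation in [2, Section 5] that the gradient eventually requires the larger sample.

**Definition 2.1.** Let $r(\tau)=\sqrt{\tau/L}$. For $\ell\ge r(\tau)$, define
$$\Gamma(\tau,\ell)=\max_{1\le m\le(\ell/r(\tau))^{4/3}}\ m\,c_2\Big(\frac{\tau\sqrt m}{\ell}\Big),\tag{2.1}$$
where $m$ is real. For $\tau\le\tau_0$, let $R(\tau)\ge r(\tau)$ be the solution of $\Gamma(\tau,R(\tau))=c_1(\tau)$. It exists and is unique by Lemma 3.1.

**Definition 2.2.** A *request* is a pair $(x,\tau)$ with $\tau\in\{\tau_0,\tau_0/2,\tau_0/4,\dots\}$. An answer $(g,B)$ is *accurate* if
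$$\|g-\nabla f(x)\|\le\tau,\qquad\|B-\nabla^2f(x)\|\le2\sqrt{L\tau}.\tag{2.2}$$
For a finite sequence of requests, let $X_\tau$ be the set of points requested with tolerance $\tau$, and set
$$\mathcal E=\max_\tau\ \max_{r(\tau)\le\ell\le R(\tau)}P(X_\tau,\ell)\,\Gamma(\tau,\ell).\tag{2.3}$$

### 2.2 The algorithms

The first procedure estimates $\nabla f(x)-\nabla f(y)$ from Hessians alone.

> **Algorithm 2.1: Transport of the gradient from $y$ to $x$**
>
> **Step 0: Initialisation.** A tolerance $\tau$, a length $\ell\ge\max\{\|x-y\|,r(\tau)\}$ and $\zeta\in(0,1)$ are given. Set
> $$\lambda=\log\frac{3L\ell^2}{\tau\zeta},\qquad t=\frac{\tau}{20\lambda}.$$
> Let $I$ be the least integer with $8^I\ge L\ell^2/t$. Split $[0,1]$ into $4^I$ equal cells, and form $U_I$ by drawing one point uniformly from each.
>
> **Step 1: Random refinement.** For $i=I,I-1,\dots,0$, do the following.
> - For each $u\in U_i$, call the Hessian at $y+u(x-y)$ with tolerance $2^it/\ell$. Let $b_i(u)$ be the answer multiplied by $x-y$.
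> - Then, if $i\ge1$, split $U_i$ into consecutive groups of four. Form $U_{i-1}$ by drawing one element uniformly from each group.
>
> **Step 2: Output.** Return
> $$d=4^{-I}\sum_{u\in U_I}b_I(u)+\sum_{i=0}^{I-1}4^{-i}\sum_{u\in U_i}\big(b_i(u)-b_{i+1}(u)\big).$$

The second procedure decides when to buy a gradient and when to transport one. It keeps a separate, initially empty, memory for each tolerance. A stored point $y$ has an integer *rank* and estimates $g(y)$, $B(y)$.

> **Algorithm 2.2: Dynamic accuracy rule with failure probability $\zeta$**
>
> Let $(x,\tau)$ be the $k$-th request, $k\ge1$. Set $J=\lfloor\log_2(R(\tau)/r(\tau))\rfloor$ and $\ell_j=2^jr(\tau)$.
>
> **Step 1: Search.** Find the least $j\in\{0,\dots,J\}$ for which the memory of $\tau$ contains a point $y$ of rank at least $j$ with $\|x-y\|\le\ell_j$.
>
> **Step 2: Reuse.** If $j=0$, return $\big(g(y)+B(y)(x-y),\,B(y)\big)$.
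>
> **Step 3: Transport or purchase.** If $j\ge1$, run Algorithm 2.1 with tolerance $\tau/(8J)$, length $\ell_j$ and failure probability $\zeta/(2k^2)$. Set $g(x)=g(y)+d$ and give $x$ rank $j-1$. If no $j$ exists, obtain $g(x)$ by a gradient call with tolerance $\tau/8$ and give $x$ rank $J$.
>
> **Step 4: Storage.** Obtain $B(x)$ by a Hessian call with tolerance $\sqrt{L\tau}/4$. Store $x$ and return $(g(x),B(x))$.

Any method can send its requests to this rule. We use the following one. As in [2], the length of a step determines the next accuracy requirement.

> **Algorithm 2.3: Cubic regularisation with dynamic accuracy**
>
> **Step 0: Initialisation.** The point $x_0$ and $\epsilon\in(0,\tau_0]$ are given. Set $k=0$.
>
> **Step 1: Model construction.** Obtain $(g_k,B_k)$ from Algorithm 2.2 for the request $(x_k,\tau_k)$. Set
> $$\mu_k(s)=g_k^\top s+\tfrac12s^\top B_ks+\tfrac{10L}3\|s\|^3.$$
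>
> **Step 2: Step calculation.** Compute $s_k$ with $\mu_k(s_k)\le0$ and $\|\nabla\mu_k(s_k)\|\le\tau_k$.
>
> **Step 3: Update.**
> - If $\|s_k\|\ge r(\tau_k)$, set $x_{k+1}=x_k+s_k$ and $\tau_{k+1}=\min\{2\tau_k,\tau_0\}$ (*successful iteration*).
> - Otherwise, if $15\tau_k\le\epsilon$, return $x_k+s_k$.
> - Otherwise, set $x_{k+1}=x_k$ and $\tau_{k+1}=\tau_k/2$ (*unsuccessful iteration*).
>
> Increase $k$ by one and go to Step 1.

A global minimiser of $\mu_k$ satisfies the conditions of Step 2.

## 3. Complexity analysis of the algorithm

Assumptions 2.1 and 2.2 hold throughout this section, and the oracle is admissible.

### 3.1 Preliminary results

**Lemma 3.1.** *For $\ell\ge r(\tau)$ and $\theta\ge1$,*
$$\theta^{4/3}\Gamma(\tau,\ell)\le\Gamma(\tau,\theta\ell)\le\theta^{\nu+4/3}\Gamma(\tau,\ell),\tag{3.1}$$
$$\Gamma(\tau,\ell)\le\Gamma(\tau/\theta,\ell)\le\theta^{\nu+2/3}\Gamma(\tau,\ell).\tag{3.2}$$
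*For $\tau\le\tau_0$, $R(\tau)$ is well defined and*
$$\Big(\frac{R(\tau)}{r(\tau)}\Big)^{4/3}\le\Big(\frac{\tau_0}\tau\Big)^\nu\frac{c_1(\tau_0)}{c_2(\sqrt{L\tau_0})}.\tag{3.3}$$

*Proof.* If $m$ is feasible in (2.1) for $\ell$, then $\theta^{4/3}m$ is feasible for $\theta\ell$, and the argument of $c_2$ does not increase. This gives the first inequality in (3.1).

If $m'$ is feasible for $\theta\ell$, then $m=\max\{1,\theta^{-4/3}m'\}$ is feasible for $\ell$, and $m\le m'\le\theta^{4/3}m$. Assumption 2.2(i) then gives the second inequality.

Replacing $\tau$ by $\tau/\theta$ multiplies the upper limit for $m$ by $\theta^{2/3}$ and divides the argument of $c_2$ by $\theta$. Hence (3.2) follows in the same way.

By (3.1), $\Gamma(\tau,\cdot)$ is continuous, strictly increasing and unbounded. It starts from $\Gamma(\tau,r(\tau))=c_2(\sqrt{L\tau})\le c_1(\tau)$, so $R(\tau)$ exists and is unique. Finally, (3.1) gives $(R/r)^{4/3}\le c_1(\tau)/c_2(\sqrt{L\tau})$, which implies (3.3). ∎

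We use the following inequality of Pinelis [14, Theorem 3.5]. If $\xi_j$ are martingale differences in a Euclidean space and $\|\xi_j\|\le a_j$ for constants $a_j$, then
$$\Pr\Big(\Big\|\sum_j\xi_j\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_ja_j^2}\Big).\tag{3.4}$$

**Lemma 3.2.** *Algorithm 2.1 costs at most $C\lambda^{\nu+5/3}\Gamma(\tau,\ell)$. Conditionally on the past, with probability at least $1-\zeta$,*
$$\|d-(\nabla f(x)-\nabla f(y))\|\le\tau.$$

*Proof.* We have $\lambda>1$ and $\log(20\lambda)\le3\lambda$. Hence
$$1\le I\le1+\tfrac12\big(\lambda+\log(20\lambda)\big)\le3\lambda.$$

Let $\varphi(u)=\nabla^2f(y+u(x-y))(x-y)$. This function is $L\ell^2$-Lipschitz, and its integral over $[0,1]$ is $\nabla f(x)-\nabla f(y)$. Write $b_i=\varphi+e_i$ on $U_i$, so that $\|e_i\|\le2^it$. Let $\mathrm{av}_i$ denote the average over $U_i$. Rearranging the definition of $d$ gives
$$d-\int_0^1\varphi=\Big(\mathrm{av}_I\varphi-\int_0^1\varphi\Big)+\sum_{i=1}^I\big(\mathrm{av}_ie_i-\mathrm{av}_{i-1}e_i\big)+\mathrm{av}_0e_0.$$

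The first bracket is a sum of $4^I$ independent centred terms, each of norm at most $L\ell^2/16^I$. The squares of these bounds add up to $L^2\ell^4/64^I\le t^2$.

The errors $e_i$ are fixed before $U_{i-1}$ is drawn. Therefore the $i$-th term of the sum consists of $4^{i-1}$ conditionally centred terms, one per group, each of norm at most $2\cdot2^it/4^{i-1}$. The squares of these bounds add up to $16t^2$.

Taken in the order of the draws, all these terms are martingale differences, with $\sum a_j^2\le(16I+1)t^2\le49\lambda t^2$. By (3.4), their sum has norm at most $10\lambda t$, except with probability $2e^{-\lambda}\le\zeta$. Since $\|\mathrm{av}_0e_0\|\le t$, the error is at most $11\lambda t\le\tau$.

Level $i$ costs $4^ic_2(2^it/\ell)$. For $i<I$, the value $m=4^i$ is feasible in the definition of $\Gamma(t,\ell)$, so this cost is at most $\Gamma(t,\ell)$. Level $I$ costs at most four times as much as level $I-1$. The total is at most $(I+4)\Gamma(t,\ell)$, and (3.2) completes the proof. ∎

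### 3.2 Bound on the cost of an arbitrary sequence of requests

**Theorem 3.3.** *Let Algorithm 2.2 receive requests that may depend on the past. With probability at least $1-\zeta$, all its answers are accurate. In every realisation, the first $K$ requests cost at most*
$$C\Lambda^{2\nu+5}\,\mathcal E,\qquad\Lambda=\log\Big(\frac{3K}\zeta\cdot\frac{\tau_0}{\tau_{\min}}\cdot\frac{c_1(\tau_0)}{c_2(\sqrt{L\tau_0})}\Big),\tag{3.5}$$
*where $\mathcal E$ and the smallest tolerance $\tau_{\min}$ refer to these requests.*

*Proof.* Since $\sum_k\zeta/(2k^2)<\zeta$, Lemma 3.2 shows that all transports meet their tolerance with probability at least $1-\zeta$. Consider this event and fix $\tau$.

A transported point has lower rank than the point from which it was transported. Each stored gradient therefore comes from one purchase and at most $J$ transports, and its error is at most $\tau/4$. In Step 2, Taylor's theorem bounds the gradient error by
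$$\tfrac14\tau+\tfrac14\sqrt{L\tau}\,r(\tau)+\tfrac12Lr(\tau)^2=\tau.$$
The Hessian error is at most $\frac14\sqrt{L\tau}+Lr(\tau)\le2\sqrt{L\tau}$. This proves (2.2).

We now bound the cost in an arbitrary realisation. When a point receives rank $i$, no stored point of rank at least $i$ lies within $\ell_i$ of it, by the minimality in Step 1. Hence at most $P(X_\tau,\ell_i)$ points have rank $i$.

By (3.3), $J\le C\Lambda$, and every transport has $\lambda\le C\Lambda$. The costs of the stored points are as follows.

- For a point of rank $i<J$, Lemmas 3.1 and 3.2 bound the transport cost by
$$C\Lambda^{\nu+5/3}\,\Gamma\big(\tau/(8J),\ell_{i+1}\big)\le C\Lambda^{2\nu+7/3}\,\Gamma(\tau,\ell_i).$$
- For a point of rank $J$, the gradient costs $c_1(\tau/8)\le C\Gamma(\tau,R(\tau))\le C\Gamma(\tau,\ell_J)$, because $R(\tau)<2\ell_J$.
- For a point of any rank $i$, Step 4 costs at most $4^\nu\Gamma(\tau,r(\tau))\le4^\nu\Gamma(\tau,\ell_i)$.

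Since $r(\tau)\le\ell_i\le R(\tau)$, each pair $(\tau,i)$ contributes at most $C\Lambda^{2\nu+7/3}\mathcal E$. There are at most $C\Lambda^2$ such pairs. ∎

### 3.3 Bound on the cost of reaching a stationary point

**Lemma 3.4.** *Suppose that $(g_k,B_k)$ is accurate. If $\|s_k\|\ge r(\tau_k)$, then*
$$f(x_k)-f(x_k+s_k)\ge L\|s_k\|^3\ge\tau_k\|s_k\|.\tag{3.6}$$
*Otherwise, $\|\nabla f(x_k+s_k)\|\le15\tau_k$.*

*Proof.* We drop the index $k$. Taylor's theorem and (2.2) give
$$f(x+s)-f(x)\le\mu(s)-\tfrac{10L}3\|s\|^3+\tau\|s\|+\sqrt{L\tau}\|s\|^2+\tfrac L6\|s\|^3.$$
If $\tau\le L\|s\|^2$, the right-hand side is at most $-\frac76L\|s\|^3$. Otherwise,
$$\|\nabla f(x+s)\|\le\|\nabla\mu(s)\|+10L\|s\|^2+\tau+2\sqrt{L\tau}\|s\|+\tfrac L2\|s\|^2\le15\tau.\qquad∎$$

Define
$$\mathcal C(\epsilon)=c_1(\epsilon)\Big(1+\frac\Delta{\epsilon R(\epsilon)}\Big).\tag{3.7}$$

**Theorem 3.5.** *With probability at least $1-\zeta$, Algorithm 2.3 returns a point with gradient norm at most $\epsilon$ within*
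$$K=330\,\Delta\sqrt L\,\epsilon^{-3/2}+\log_2(30\tau_0/\epsilon)+1$$
*iterations, at a total cost of at most $C\Lambda^{2\nu+5}\mathcal C(\epsilon)$. Here $\Lambda$ is given by (3.5) with this $K$ and $\tau_{\min}=\epsilon/30$.*

*Proof.* Suppose that all answers are accurate. Lemma 3.4 shows that the returned point has the required gradient norm.

Step 3 keeps $\tau_k>\epsilon/30$. By (3.6), each successful iteration decreases $f$ by at least $(\epsilon/30)^{3/2}/\sqrt L$. The number of unsuccessful iterations is at most the number of successful ones plus $\log_2(30\tau_0/\epsilon)$. This gives the bound $K$.

By (3.6) again, the polygon through the iterates has length at most $30\Delta/\epsilon$. Thus
$$P(X_\tau,\ell)\le1+\frac{30\Delta}{\epsilon\ell}.$$
Let $\tau>\epsilon/30$ and $r(\tau)\le\ell\le R(\tau)$. Then $\Gamma(\tau,\ell)\le c_1(\tau)\le Cc_1(\epsilon)$. We claim that
$$\frac{\Gamma(\tau,\ell)}\ell\le C\,\frac{c_1(\epsilon)}{R(\epsilon)}.$$
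This is immediate if $\ell\ge R(\epsilon)$. Otherwise, (3.1) and (3.2) give
$$\frac{\Gamma(\tau,\ell)}\ell\le\frac{\Gamma(\tau,R(\epsilon))}{R(\epsilon)}\le C\,\frac{\Gamma(\epsilon,R(\epsilon))}{R(\epsilon)}=C\,\frac{c_1(\epsilon)}{R(\epsilon)}.$$
Hence $\mathcal E\le C\,\mathcal C(\epsilon)$, and Theorem 3.3 applies. ∎

**Remark 3.6.** Exact function values remove the need to know $L$. Suppose that Assumption 2.2(ii) holds for a known $L_0\le L$. Run Algorithm 2.3 with target $\epsilon/3$ and with $M=L_0,2L_0,\dots$ in place of $L$. Pass to the next $M$, from the current iterate, in either of two cases:

- a step about to be accepted violates $f(x_k)-f(x_k+s_k)\ge M\|s_k\|^3$;
- a gradient call with tolerance $\epsilon/3$ at the returned point has norm above $2\epsilon/3$.

The iteration and cost bounds used only the tested decrease, so they hold for each run. With probability at least $1-\zeta$, the first run with $M\ge L$ is not abandoned. By (2.1), $R$ is nonincreasing in the Lipschitz constant. The total cost is therefore $O(1+\log(L/L_0))$ times the bound of Theorem 3.5 for $2L$ and $\epsilon/3$.

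## 4. Lower bounds

Assumption 2.2 holds throughout this section. Methods may also call for exact function values, free of charge. We write $Q$ for a bound on the total number of calls of all kinds.

### 4.1 Preliminary results

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Set
$$S(u)=3+\int_0^u\chi(3-|t|)\,dt.$$
Then $S(u)=3+u$ on $[-2,2]$, $0\le S\le6$, $S'\ge0$, and $S'$ vanishes outside $[-3,3]$.

We shall use the following consequence of Hölder's inequality. For a sum of functions of mutually orthogonal groups of variables, the second and third derivatives have norms at most the largest corresponding norm of a summand.

Let $V=(v_1,\dots,v_D)$ be a uniformly random orthonormal frame in $\mathbb R^n$. Consider an adaptive randomised procedure with two operations. It may *probe* a vector $\xi$, learning $V^\top\xi$, or *reveal* a column $v_i$. Columns not yet revealed are *hidden*.

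**Lemma 4.1.** *Suppose that there are at most $q$ probes, $\omega\in(0,1)$ and $n\ge q+D+20qD/\omega^2$. With probability at least $9/10$, every probe $\xi$ has a projection of norm at most $\omega\|\xi\|$ on the columns hidden at that time.*

*Proof.* Let $V$ consist of the first columns of a Haar orthogonal matrix $O$, and let a probe disclose all of $O^\top\xi$. Let $W$ be the span of the earlier probes and revealed columns. Given the history, $O^\top$ is known on $W$ and maps $W^\perp$ onto $(O^\top W)^\perp$ by a uniformly distributed isometry.

Let $w_l$ be the normalised component of the $l$-th probe in $W^\perp$, or zero if this component vanishes. Then
$$\mathbb E\|V^\top w_l\|^2\le\frac D{n-q-D}.$$
By Markov's inequality, $\sum_l\|V^\top w_l\|^2\le\omega^2/2$ with probability at least $9/10$.

The nonzero $w_l$ are orthonormal. Each probe can be written as $\xi=z+v$, where $z$ lies in their span and $v$ in the span of the columns already revealed. On the above event, the projection of $\xi$ on the hidden columns has norm at most $\|V^\top z\|\le\omega\|z\|/\sqrt2$. Moreover,
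$$\|\xi\|^2\ge\|(I-VV^\top)z\|^2\ge\|z\|^2/2.\qquad∎$$

### 4.2 Bound for strategies that know the requests in advance

**Theorem 4.2.** *There is an absolute constant $\kappa_0>0$ with the following property. Fix requests $(x_k,\tau_k)$, $1\le k\le K$, in $\mathbb R^n$, and a function $f_0$ with $(L/2)$-Lipschitz Hessian. Let $n$ exceed a fixed polynomial in $Q$, $K$ and $\max_kR(\tau_k)/r(\tau_k)$.*

*Consider a randomised strategy that knows these data and makes at most $Q$ calls. Suppose that, for every $f$ with $L$-Lipschitz Hessian and every admissible oracle, it outputs with probability at least $1/2$ vectors satisfying*
$$\|g_k-\nabla f(x_k)\|\le\kappa_0\tau_k\quad\text{for all }k.$$
*Then its expected cost is at least $\mathcal E/10$ for some admissible oracle and some $f=f_0+h$ with $\|\nabla h\|\le\max_k\tau_k$.*

*Proof.* Let $(\tau,\ell)$ attain the maximum in (2.3), and write $\Gamma=\Gamma(\tau,\ell)$. Choose $p_1,\dots,p_P\in X_\tau$ with mutual distances at least $\ell$, where $P\Gamma=\mathcal E$. Let $m$ be the integer part of a maximiser in (2.1), and set $\delta=\tau\sqrt m/\ell$. Then
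$$m^{3/2}\le L\ell^2/\tau,\qquad m\,c_2(\delta)\ge\Gamma/2,\qquad c_1(\tau)\ge\Gamma.\tag{4.1}$$

*The function.* Put $w=\ell/(4m)$ and, for $1\le j\le m$,
$$\phi_j(\rho)=1-\chi\Big(\frac{\rho-\ell/4}w-j+1\Big).$$
The function $\phi_j$ falls from $1$ to $0$ on an open interval of length $w$, which we call window $j$. The windows are disjoint and lie in $[\ell/4,\ell/2]$. For a random orthonormal frame $(v_{ij})$ and $A=\kappa_1\tau$, define
$$h(x)=\frac{Aw}{\sqrt m}\sum_{i=1}^P\sum_{j=1}^m\phi_j(\|x-p_i\|)\,S\Big(\frac{v_{ij}^\top(x-p_i)}w\Big).$$
The $i$-th inner sum vanishes, with its derivatives, outside the open ball of radius $\ell/2$ about $p_i$. These balls are disjoint, and
$$\nabla h(p_i)=\frac A{\sqrt m}\sum_jv_{ij}.$$

At any point, at most one factor $\phi_j$ has nonzero derivatives. Its $k$-th derivative in $x$ is $O(w^{-k})$, since $\|x-p_i\|\ge w$ in the windows. The remaining terms involve orthogonal directions. Hence, with absolute constants,
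$$\|\nabla h\|=O(A),\qquad\|\nabla^2h\|=O\Big(\frac A{\sqrt m\,w}\Big),\qquad\|\nabla^3h\|=O\Big(\frac A{\sqrt m\,w^2}\Big).$$
By (4.1), a sufficiently small absolute $\kappa_1$ gives
$$\|\nabla h\|\le\tau,\qquad\|\nabla^2h\|\le\delta,\qquad\|\nabla^3h\|\le L/2.$$
We set $\kappa_0=\kappa_1/3$.

*The oracle.* A gradient call is *fine* if its tolerance is below $\tau$, and a Hessian call is fine if its tolerance is below $\delta$. The oracle answers fine calls and function calls exactly. It answers the other calls with the derivatives of $f_0$. This oracle is admissible.

*Simulation.* Stop the strategy before its cost reaches $\mathcal E/4$, with arbitrary outputs. We simulate it by probes and reveals. A call outside the balls depends only on $f_0$. For a call at a point $x$ of ball $i$, we probe $x-p_i$, which determines $h(x)$. In addition:

- for a fine gradient call, we reveal all the $v_{ij}$ of that ball;
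- for a fine Hessian call, we reveal $v_{ij}$ if $\|x-p_i\|$ lies in window $j$, and compute the Hessian without the terms of hidden columns.

At the end, we probe the $P$ output vectors that correspond to the requests $(p_i,\tau)$, after subtracting $\nabla f_0(p_i)$.

Apply Lemma 4.1 with $\omega=1/(10m)$, and consider its event. Every hidden column satisfies $|v_{ij}^\top(x-p_i)|\le w$ at the calls in ball $i$. The function $S$ is affine in this range, so the omitted Hessian terms are zero. The simulation therefore coincides with the true run.

*Counting.* By (4.1), each revealed column costs at least $\Gamma/(2m)$. Fewer than $Pm/2$ columns are revealed, so some ball $i$ retains more than $m/2$ hidden columns. The projection of $\nabla h(p_i)$ on them has norm above $A/\sqrt2$.

Let $g$ be the corresponding output minus $\nabla f_0(p_i)$. If $\|g-\nabla h(p_i)\|\le A/3$, then $\|g\|\le4A/3$, and the projection of $g$ on these columns has norm at most $2A/15$. This is a contradiction, because $1/\sqrt2-2/15>1/3$.

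Thus, for some fixed frame, the strategy succeeds at a cost below $\mathcal E/4$ with probability at most $1/10$. Its cost is then at least $\mathcal E/4$ with probability at least $2/5$. ∎

Theorems 3.3 and 4.2 show that advance knowledge of the requests is worth at most a polylogarithmic factor in cost and a constant factor in accuracy. Randomisation can be worth much more.

**Proposition 4.3.** *Suppose that the strategy in Theorem 4.2 is deterministic and always succeeds, and that $n>Q$. For every $\tau$ and $\ell\ge r(\tau)$, its cost on $f=0$ with exact answers is at least*
$$\tfrac14P(X_\tau,\ell)\min\Big\{c_1(\tau),\ \frac\ell{r(\tau)}\,c_2\Big(\frac\tau\ell\Big)\Big\}.$$

*Proof.* Use the balls and windows of the previous proof, now with $m=\lfloor\ell/r(\tau)\rfloor$ and $\delta=\tau/\ell$. Suppose that the cost is smaller. Then some ball, centred at $p$, receives no fine gradient call and fewer than $m/2$ fine Hessian calls.

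Let $\mathcal J$ index its windows without a fine Hessian call, and let $\bar\phi=m^{-1}\sum_{j\in\mathcal J}\phi_j$. Choose a unit vector $v$ orthogonal to $x-p$ for every called point $x$. Define
$$h(x)=Aw\,\bar\phi(\|x-p\|)\Big[S\Big(\frac{v^\top(x-p)}w\Big)-3\Big].$$
We have $\|\nabla^3h\|=O(A/w^2)\le L$, provided $\kappa_1\le1/8$ was chosen small enough. At the called points,
$$h=0,\qquad\|\nabla h\|\le\tau,\qquad\|\nabla^2h\|\le\frac{2A}{mw}\le\delta.$$
Moreover, the derivative requested by any fine call is zero. The zero answers are therefore admissible for both $h$ and $-h$. Their gradients at $p$ differ by at least $A$, so one output cannot be within $A/3$ of both. ∎

For example, let $L=\tau_0=1$ and $c_1(t)=c_2(t)=t^{-2}$. Then $\Gamma(\tau,\ell)=\ell^2/\tau^2$ and $R=1$. Request tolerance $\tau$ at $K=\lfloor\tau^{-1/6}\rfloor$ collinear points with spacing $\tau^{1/6}$. Here $\mathcal E\le2\tau^{-2}$, whereas every such deterministic strategy pays at least $K\tau^{-2}/4$.

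### 4.3 Bound for all minimisation methods

We now allow a method to choose its own points. The hard function is a chain of $T$ stages. In each stage, the direction of progress is assembled from $m$ small pieces, and a Hessian shows at most one piece.

Let $\rho\ge1$, let $m\le\rho^{4/3}$ be a positive integer, and set $w=\rho/m$. Define
$$G(u)=\int_u^\infty\chi(-1-t)\,dt,\qquad\Theta(z)=\int_{-\infty}^z\chi(t-1)\chi(\rho+4-t)\,dt,$$
$$\psi_j(z)=\chi\Big(\frac{z-2}w-j+1\Big).$$
The function $G$ is nonnegative and nonincreasing. It vanishes on $[-1,\infty)$ and has slope $-1$ on $(-\infty,-2]$. The function $\Theta$ vanishes on $(-\infty,1]$, has slope $1$ on $[2,\rho+3]$, and is at most $\rho+3$. The $\psi_j$ rise from $0$ to $1$ on disjoint windows in $[2,\rho+2]$.

Stage $t$ has variables $y_{t1},\dots,y_{tm}$ and $z_t$. Put $q_t=m^{-1}\sum_jS(y_{tj}/w)$ and $F=16\rho T+\sum_{t=1}^TF_t$, where
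$$F_t=\frac w{\sqrt m}\sum_{j=1}^m\Big[G\Big(\frac{y_{tj}}w\Big)-\psi_j(z_{t-1})S\Big(\frac{y_{tj}}w\Big)\Big]+G(z_t)-\chi(2q_t-8)S(z_t)-\Theta(z_t).$$
By convention, $\psi_j(z_0)=1$.

**Lemma 4.4.** *The following hold.*

(i) *$F\ge0$ and $F(0)\le16\rho T$.*

(ii) *$\|\nabla^2F\|$ and $\|\nabla^3F\|$ are bounded by an absolute constant.*

(iii) *The function $E(u)=F(u)-u^\top\nabla F(u)$ is bounded.*

(iv) *$\|\nabla F\|\ge1/4$ whenever $z_T\le2$.*

*Proof.* (i) We have $F_t\ge-6\rho/\sqrt m-6-(\rho+3)\ge-16\rho$ and $F_t(0)\le0$.

(ii) The choice of $m$ gives $\sqrt m\,w\ge1$ and $\sqrt m\,w^2\ge1$. At most one $\psi_j$ has nonzero derivatives at any point. Hence the $k$-th derivative of the first sum in $F_t$ is $O\big(1/(\sqrt m\,w^{k-1})\big)=O(1)$ for $k=2,3$.

The first three derivatives of $q_t$ are of order $1/(\sqrt m\,w)$, $1/(mw^2)$ and $1/(mw^3)$, all of which are at most one. Thus each $F_t$ has bounded second and third derivatives. Terms $F_t$ with indices of equal parity involve disjoint variables, which proves (ii).

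(iii) The function $G(u)-uG'(u)$ is bounded. All other terms of $F$ are bounded. Each of their partial derivatives is bounded and vanishes when the corresponding variable lies outside a bounded interval.

(iv) Every partial derivative of $F$ is a sum of nonpositive terms, and $S'-G'\ge1$ on $(-\infty,2]$. Let $t$ be the first index with $z_t<\rho+2$. Then $\psi_j(z_{t-1})=1$ for all $j$, so
$$y_{tj}\le2w\quad\Longrightarrow\quad-\frac{\partial F}{\partial y_{tj}}\ge\frac1{\sqrt m}.$$
If this happens for more than $m/16$ indices, we are done. Otherwise $q_t\ge5\cdot\frac{15}{16}>\frac92$, and $\chi(2q_t-8)=1$. In that case,
$$-\frac{\partial F}{\partial z_t}\ge S'(z_t)-G'(z_t)+\Theta'(z_t)\ge1.\qquad∎$$

**Theorem 4.5.** *There is an absolute constant $C_1$ with the following property. Let $\epsilon\le\tau_0$ and $\Delta\ge C_1\epsilon^{3/2}/\sqrt L$. Let $n$ be sufficiently large in terms of $Q$, $L$, $\Delta$, $\epsilon$ and the prices.*

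*Consider a randomised method that makes at most $Q$ calls. Suppose that, for every $f$ satisfying Assumption 2.1 and every admissible oracle, it returns a point with gradient norm at most $\epsilon$ with probability at least $1/2$. Then its expected cost is at least $c\,\mathcal C(\epsilon)$ for some such $f$ and oracle.*

*Proof.* We may take $x_0=0$.

*The function.* Let $V$ be a random orthonormal frame with one column for each of the $T(m+1)$ variables of $F$. Set $\hat F(\xi)=F(V^\top\xi)$ and $\hat E(\xi)=E(V^\top\xi)$. With $\beta=\max\{1,8\sup|E|\}$, define
$$\gamma(x)=\sqrt{1+\|x\|^2/\beta^2},\qquad\xi=x/\gamma(x),\qquad h(x)=\gamma(x)\hat F(\xi).$$
The factor $\gamma$ in $h$ prevents the gradient of $F$ from showing up in the Hessian. Indeed, let $\Pi=I-\xi\xi^\top/\beta^2$. Then $\nabla\gamma=\xi/\beta^2$, the Jacobian of $\xi$ is $\Pi/\gamma$, and $\nabla\hat E=-\nabla^2\hat F\,\xi$. Therefore
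$$\nabla h=\nabla\hat F+\frac{\hat E}{\beta^2}\,\xi,\qquad\nabla^2h=\frac1\gamma\,\Pi\,\nabla^2\hat F\,\Pi+\frac{\hat E}{\gamma\beta^2}\,\Pi.\tag{4.2}$$

We have $\|\xi\|<\beta$, $\|\Pi\|\le1$ and $|\hat E|\le\beta/8$. As functions of $x$, the quantities $\xi$, $\Pi$, $1/\gamma$ and $\hat E$ have Lipschitz constants at most $1$, $2/\beta$, $1/\beta$ and $O(\beta)$. By Lemma 4.4, $\nabla^2h$ is $C_0$-Lipschitz for an absolute $C_0\ge1$. Moreover, $h\ge0$, $h(0)\le16\rho T$, and
$$\|\nabla h(x)\|\ge1/8\quad\text{whenever the coordinate }z_T\text{ of }V^\top\xi\text{ is at most }2.\tag{4.3}$$

*What a call can show.* The oracle keeps a current stage $t$, initially $1$. All columns of earlier stages are revealed. At most $m/4$ of the columns of $y_{t1},\dots,y_{tm}$ are revealed, and all remaining columns are hidden.

Call $x$ *blind* if every hidden coordinate of $V^\top\xi$ has absolute value at most $\frac1{10}\min\{1,w\}$. At a blind point, for every $t'\ge t$,
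$$|z_{t'}|\le\tfrac1{10},\qquad q_{t'}\le\tfrac14\cdot6+\tfrac34\cdot3.1<4.$$
Near such a point, $F$ is therefore a function of the revealed coordinates plus
$$-\frac1{\sqrt m}\sum_{j\text{ hidden}}\psi_j(z_{t-1})\,y_{tj}.$$
So the hidden entries of $\nabla F$ form a vector of norm at most $1$. The hidden rows and columns of $\nabla^2F$ contain at most one nonzero symmetric pair of entries. This pair corresponds to $(y_{tj},z_{t-1})$ for a single $j$, and has size at most $\delta=2\sqrt m/\rho$. There is no such pair when $t=1$.

*The oracle.* Function values are always exact. At blind points, the oracle proceeds as follows.

- A gradient call with tolerance at least $1$, or a Hessian call with tolerance at least $\delta$, is answered by (4.2) with the hidden entries of $\nabla F$ or $\nabla^2F$ set to zero.
- A more accurate gradient call is answered exactly and ends the stage.
- A more accurate Hessian call is answered exactly and reveals the single column involved, if any. The stage ends if more than $m/4$ of its columns are now revealed.

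When a stage ends, all its columns are revealed. From the first non-blind call onwards, and after stage $T$, all answers are exact. This oracle is admissible.

At blind points, every answer can be computed from the probe $V^\top\xi$ and the revealed columns. Apply Lemma 4.1 with $\omega=\min\{1,w\}/(10\beta)$ to the procedure that always computes its answers in this way, and also probes the vector $\xi$ of the output. With probability at least $9/10$, all calls and the output are blind, and this procedure coincides with the true run. On this event, (4.3) holds at the output unless all $T$ stages have ended.

*Scaling.* Let
$$f(x)=9\epsilon\eta\,h(x/\eta),\qquad\eta=3\sqrt{C_0}\,r(\epsilon),\qquad C_1=432\sqrt{C_0},$$
and scale the oracle accordingly. Then $\nabla^2f$ is $L$-Lipschitz and $f(0)-\inf f\le C_1\epsilon\,r(\epsilon)\rho T$. Also, (4.3) gives $\|\nabla f\|>\epsilon$.

Suppose first that $T=\lfloor\Delta/(C_1\epsilon R(\epsilon))\rfloor\ge1$. Take $\rho=R(\epsilon)/r(\epsilon)$, and let $m$ be the integer part of a maximiser in $\Gamma(\epsilon,R(\epsilon))$. Ending a stage requires either a gradient call with tolerance below $9\epsilon$, or more than $m/4$ Hessian calls with tolerance below $6\epsilon\sqrt m/R(\epsilon)$. Each stage therefore costs at least
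$$\min\big\{9^{-\nu}c_1(\epsilon),\ \tfrac18\,6^{-\nu}\,\Gamma(\epsilon,R(\epsilon))\big\}\ge\tfrac18\,9^{-\nu}c_1(\epsilon).$$
The $T$ stages cost at least $c\,\mathcal C(\epsilon)$.

Otherwise, $\mathcal C(\epsilon)\le(1+C_1)c_1(\epsilon)$. Take $\rho=m=T=1$, which the assumption on $\Delta$ permits. The first stage can end only through a gradient call, and this costs at least $9^{-\nu}c_1(\epsilon)\ge c\,\mathcal C(\epsilon)$.

In both cases, for some fixed frame, the method succeeds at a cost below $c\,\mathcal C(\epsilon)$ with probability at most $1/10$. Its expected cost is thus at least $\frac25c\,\mathcal C(\epsilon)$. ∎

## 5. Power prices and subsampling for finite-sum minimisation

**Corollary 5.1.** *Let $c_1(\tau)=\tau^{-a}$ and $c_2(\delta)=\delta^{-b}$ with $0\le b<2a$, and fix $L$ and $\Delta$. As $\epsilon\to0$, the optimal cost in high dimension is $\epsilon^{-e(a,b)}$ up to logarithms, where*
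$$e(a,b)=\begin{cases}a+\dfrac{3(2+b-a)_+}{4+b},&b\le2,\\[2ex]a+\Big(2-\dfrac ab\Big)_+,&b\ge2.\end{cases}$$

*Proof.* Assumption 2.2 holds for small $\tau_0$. The quantity maximised in (2.1) is $m^{1-b/2}(\ell/\tau)^b$.

If $b\ge2$, the maximum is at $m=1$, and $R(\epsilon)=\epsilon^{1-a/b}$. If $b\le2$, it is at the largest $m$, and $R(\epsilon)$ is of order $\epsilon^{(2+2b-3a)/(4+b)}$. Substitute these values in (3.7) and apply Theorems 3.5 and 4.5. ∎

The exponent is always below the value $a+3/2$ obtained by buying a gradient at every iterate. For example, $e(1,1)=11/5$ and $e(2,2)=3$. The latter shows that the rate of [1] needs no unbiasedness when accuracy can be bought at sampling prices. If $a\ge\max\{2b,b+2\}$, the whole minimisation costs, up to logarithms, as much as one gradient of accuracy $\epsilon$.

**Probabilistic accuracy.** Suppose, in the spirit of [2, 6], that each call meets its tolerance with conditional probability at least $p>1/2$ and is arbitrary otherwise. Replace the $j$-th call, of tolerance $t$, by
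$$\big\lceil2(2p-1)^{-2}\log(2j^2/\zeta)\big\rceil$$
calls of tolerance $t/3$. Keep an answer that lies within $2t/3$ of more than half of the answers, or any answer if there is none.

By the Azuma–Hoeffding inequality, with probability at least $1-\zeta$ every batch has an accurate majority. Every retained answer then has error at most $t$. On this event, the run agrees with that of the admissible oracle which replaces bad retained answers by exact ones.

The first $K$ requests generate $j$ calls with $\log j\le C\Lambda$. Theorems 3.3 and 3.5 therefore remain valid, with failure probability $2\zeta$ and an additional factor $C(2p-1)^{-2}\Lambda$ in the cost.

**Finite sums.** Let $f=N^{-1}\sum_i\varphi_i$, where the gradients and Hessians of the $\varphi_i$ are uniformly bounded. The Bernstein sample sizes of [2, Section 4] give a probabilistic oracle with $p=0.8$ and prices
$$c_j(t)=\min\big\{N,\max\{1,K_j^2/t^2\}\big\}.$$
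Here $K_j$ is the bound on the $j$-th derivatives multiplied by $O(\sqrt{\log2n})$. Assumption 2.2 holds with $\nu=2$ and $\tau_0=LK_1^2/K_2^2$.

The maximum in (2.1) is attained at the largest $m$. Writing $N_\epsilon=c_1(\epsilon)$, we obtain, for $\epsilon\le\tau_0$,
$$R(\epsilon)=\max\Big\{r(\epsilon),\ \min\big\{r(\epsilon)N_\epsilon^{3/4},\ \epsilon N_\epsilon^{1/2}/K_2\big\}\Big\}.$$
Inserting this in (3.7) bounds, up to logarithms, the total number of component evaluations. Only the average $f$ needs a Lipschitz Hessian. Our lower bounds concern access through the priced oracle, so they do not cover methods that exploit individual components.

## 6. Conclusion and perspectives

Under Assumption 2.2, one quantity governs the cost of inexact derivatives: the price $\Gamma(\tau,\ell)$ of carrying a gradient over a distance $\ell$. Together with packing numbers, it describes the cost of every sequence of requests, up to logarithms and a constant factor in accuracy. Together with the path length $\Delta/\epsilon$, it describes the worst-case cost of reaching a stationary point. Both descriptions are sharp in high dimension.

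The comparison in Theorem 4.2 is with strategies that serve the same requests. Against methods that follow other trajectories, we prove optimality only in the worst case. We have not determined the optimal cost when Assumption 2.2(ii) fails or the dimension is small, and we have not optimised the logarithmic factors. Memory and linear algebra are not charged in our model, and the practical value of the rule remains to be tested.
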